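# A short proof of the mean square stability conditions for lossy platoons, with the hypotheses needed for necessity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gordon, Vargas and Peters gave conditions for the convergence of the mean and variance of the tracking errors in a heterogeneous linear platoon. Its links suffer Bernoulli losses, independent in time and possibly correlated in space. We give a short, self-contained proof based on one change of variables. The leader's speed is assumed to tend to a nonzero constant, and limits are required to be independent of the initial state. Sufficiency needs nothing further. Necessity, as originally stated, fails for some degenerate platoons. We prove it under visibility conditions that are implied by its conclusion, so every platoon for which the statement is true is covered. We also show that the resulting stability conditions do not depend on the correlation between channels.

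*Keywords:* Mean square stability; vehicle platoons; lossy channels; detectability.

## 1. Introduction

In a predecessor-following platoon, each vehicle regulates its distance to the one ahead using data received over a wireless link. When packets are lost at random, the tracking errors become stochastic processes. A basic requirement is then that their mean and variance settle down, a property called mean square stability (MSS).

Moment methods have been applied to several platoon models. Stochastic delays are treated in [3], packet losses with limited communication range in [4], and additive channel noise in [2]. The closest work to ours is that of Gordon, Vargas and Peters [1], which allows heterogeneous vehicles, correlated channels and general linear strategies for compensating lost data. Its main result [1, Theorem 4] characterizes MSS by two spectral radii and two zeros at $z=1$. We know of no proof other than the original one.

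The leader's position is unbounded, so the state does not converge. The proof in [1] therefore studies time increments and then recovers the statistics from them. That step needs more argument than is given there, since vanishing increments do not imply convergence. The stationary values are then found by a separate calculation. Here we subtract from the mean state a fixed vector times the leader's position. This splits each mean into a convergent term and an explicit ramp, from which both the conditions and the limits can be read off.

The tools are classical. Subtracting a steady-state response is the basic device of output regulation [7]. The second-moment operator is standard for systems with random coefficients [5, 6]. Lemma 2 is a case of Perron–Frobenius theory for cones [10], and condition (V2) below is the eigenvector test for stochastic detectability [8, 9]. All the facts we need are proved here.

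Our contributions are the following.

- We prove the sufficiency part of [1, Theorem 4], together with the stationary values, by applying one elementary fact twice.
- We prove the necessity part, for a nonzero cruise speed and limits independent of the initial state, under three visibility conditions. These are not stated in [1]. Counterexamples show that they cannot be dropped. They cannot be weakened either, because they follow from the conclusion.
- We show that the two conditions needed for the variance and for MSS are automatic when all arrival rates lie in $(0,1)$ and redundant states and channel signals are removed.
- We show that the vehicle-by-vehicle form of the MSS conditions, obtained in [1] for independent channels, holds for any spatial correlation.

Sections 2 and 3 describe the model. Section 4 contains the main theorem and its proof. Section 5 gives the counterexamples, and Section 6 concludes.

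### 1.1. Notation and preliminaries

We write $\rho$ for the spectral radius, $\|\cdot\|$ for the spectral norm, and $X\succeq Y$ when $X-Y$ is real symmetric positive semidefinite. A process $x$ has mean $\mu_x(k)=\mathcal E\{x(k)\}$, centered part $\bar x=x-\mu_x$ and covariance $P_x(k)$. We use the following fact about linear maps in finite dimension.

**(F)** If $\rho(T)<1$ and $u(k)\to u$, then every solution of $s(k+1)=Ts(k)+u(k)$ tends to $(I-T)^{-1}u$.

It follows by dominated convergence from $s(k)=T^ks(0)+\sum_{j<k}T^ju(k-1-j)$.

## 2. Platooning setup

### 2.1. Platoon with data loss

We use the model of [1]. A leader with position $y_0$ is followed by $N$ vehicles with positions $y_i$ and time headways $h_i>0$. The tracking errors are

$$\zeta_i(k)=y_{i-1}(k)-(1+h_i)y_i(k)+h_iy_i(k-1).\tag{1}$$

The plant, controller and compensation strategy of vehicle $i$ form a linear system

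$$\begin{aligned}x_i(k+1)&=A_ix_i(k)+B_i\tilde v_i(k), & y_i(k)&=C_{y_i}x_i(k),\\ \zeta_i(k)&=C_{\zeta_i}x_i(k)+D_{\zeta_i}y_{i-1}(k), & v_i(k)&=C_{v_i}x_i(k)+D_{v_i}y_{i-1}(k),\end{aligned}\tag{2}$$

with $C_{y_i}\ne0$, whose trajectories satisfy (1) for $k\ge1$. The lossy link closes the loop through $\tilde v_i(k)=\theta_i(k)v_i(k)$, where $\theta_i(k)\in\{0,1\}$ has mean $p_i$. The signal $v_i$ may be a vector.

**Assumption 1.** The signal $y_0$ is deterministic, and $y_0(k+1)-y_0(k)\to m_0\neq0$. In particular, $|y_0(k)|\to\infty$.

**Assumption 2.** The vectors $(\theta_1(k),\dots,\theta_N(k))$, $k\ge0$, are i.i.d., although their entries may be correlated. The initial state is square integrable and independent of them.

In [1], the realization (2) is also minimal, and the loss-free loop is stable with double integral action. Our main theorem does not need these properties.

### 2.2. Problem statement

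Let $\zeta$ be the vector of all tracking errors.

**Definition 1.** The statistic $\mu_\zeta(k)$ or $P_\zeta(k)$ *converges* if it has a finite limit that is the same for every initial state allowed by Assumption 2. The platoon is MSS if both statistics converge.

The role of the initial state is left implicit in [1]. We follow the usual convention [5], and Section 5.3 shows why it is needed.

## 3. State-space representation

Stack the states into $x$ and the channel inputs into $v$. Let $\Theta(k)$ list each $\theta_i(k)$ once per component of $v_i$. Let $P_\Theta$ be its covariance, and put $\Theta_d=\operatorname{diag}(\Theta)$ and $\Upsilon=\mathcal E\{\Theta_d\}$. Then (2) becomes

$$x(k+1)=\mathcal Ax(k)+\mathcal B\,\Theta_d(k)v(k),\qquad \zeta=\mathbf C_\zeta x+\mathbf D_\zeta y_0,\qquad v=\mathbf C_vx+\mathbf D_vy_0.\tag{3}$$

Here $\mathcal A=\operatorname{diag}(A_i)$ and $\mathcal B=\operatorname{diag}(B_i)$. The matrix $\mathbf C_\zeta$ is block lower bidiagonal, with diagonal blocks $C_{\zeta_i}$ and subdiagonal blocks $D_{\zeta_i}C_{y_{i-1}}$. The column $\mathbf D_\zeta$ is $D_{\zeta_1}$ followed by zeros. The matrices $\mathbf C_v$ and $\mathbf D_v$ are built in the same way. As in [1], put

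$$\mathbf A=\mathcal A+\mathcal B\Upsilon\mathbf C_v,\qquad \mathbf B=\mathcal B\Upsilon\mathbf D_v,\qquad \Delta=(\mathcal B\otimes\mathcal B)\operatorname{diag}(\operatorname{vec}P_\Theta)(\mathbf C_v\otimes\mathbf C_v),$$

$$\mathbf M_{11}(z)=\mathbf C_\zeta(zI-\mathbf A)^{-1}\mathbf B+\mathbf D_\zeta,\qquad \mathbf M_{21}(z)=\mathbf C_v(zI-\mathbf A)^{-1}\mathbf B+\mathbf D_v.$$

The random closed-loop matrix is $\Phi(k)=\mathcal A+\mathcal B\Theta_d(k)\mathbf C_v=\mathbf A+\mathcal B\bar\Theta_d(k)\mathbf C_v$. Define

$$\mathcal L(X)=\mathcal E\{\Phi X\Phi^\top\},\qquad Q(w)=\mathcal E\{(\mathcal B\bar\Theta_dw)(\mathcal B\bar\Theta_dw)^\top\}\succeq0.$$

The map $\mathcal L$ preserves positive semidefiniteness. Since $\mathcal E\{\bar\Theta_d\}=0$ and $\mathcal E\{\bar\Theta_d\otimes\bar\Theta_d\}=\operatorname{diag}(\operatorname{vec}P_\Theta)$, its matrix is

$$\mathcal E\{\Phi\otimes\Phi\}=\mathbf A\otimes\mathbf A+\Delta.\tag{4}$$

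## 4. MSS conditions

We begin with two standard lemmas.

**Lemma 1.** The statistics of (3) satisfy $P_\zeta=\mathbf C_\zeta P_x\mathbf C_\zeta^\top$ and

$$\mu_x(k+1)=\mathbf A\mu_x(k)+\mathbf By_0(k),\tag{5}$$

$$P_x(k+1)=\mathcal L(P_x(k))+Q(\mu_v(k)).\tag{6}$$

*Proof.* See Appendix A.1.

**Lemma 2.** If $\rho(\mathcal L)<1$, then $\rho(\mathbf A)<1$. In all cases, $\mathcal L(X)=\rho(\mathcal L)X$ for some nonzero $X\succeq0$.

*Proof.* See Appendix A.2.

The tracking errors give no information about a part of the model that never affects them. For necessity, we therefore ask that any source of divergence be visible in $\zeta$.

- **(V1)** If $\mathbf Au=\lambda u$ with $u\ne0$ and $|\lambda|\ge1$, then $\mathbf C_\zeta u\neq0$. That is, $(\mathbf A,\mathbf C_\zeta)$ is detectable.
- **(V2)** If $\mathcal L(X)=\lambda X$ with $0\ne X\succeq0$ and $\lambda\ge1$, then $\mathbf C_\zeta X\mathbf C_\zeta^\top\ne0$.
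- **(V3)** If $\rho(\mathbf A)<1$ and $w=\mathbf M_{21}(1)\ne0$, then $\mathbf C_\zeta\mathcal L^j(Q(w))\mathbf C_\zeta^\top\neq0$ for some $j\ge0$.

**Theorem 1.** Consider the platoon (3) under Assumptions 1 and 2.

1. The mean $\mu_\zeta(k)$ converges if
$$\rho(\mathbf A)<1\quad\text{and}\quad\mathbf M_{11}(1)=0.\tag{7}$$
The converse holds under (V1).

2. The variance $P_\zeta(k)$ converges if
$$\rho(\mathbf A)<1,\quad \mathbf M_{21}(1)=0\quad\text{and}\quad\rho(\mathbf A\otimes\mathbf A+\Delta)<1.\tag{8}$$
The converse holds under (V2) and (V3).

Hence (7) and (8) together imply MSS, and they are equivalent to it under (V2) and (V3).

*Proof.* Whenever $\rho(\mathbf A)<1$, put

$$g=(I-\mathbf A)^{-1}\mathbf B,\qquad \xi(k)=\mu_x(k)-g\,y_0(k).$$

Since $\mathbf Ag+\mathbf B=g$, equation (5) becomes $\xi(k+1)=\mathbf A\xi(k)-g\,[y_0(k+1)-y_0(k)]$. By (F), for every initial state,

$$\xi(k)\to-m_0(I-\mathbf A)^{-2}\mathbf B.\tag{9}$$

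Substituting $\mu_x=\xi+gy_0$ in the output equations gives

$$\mu_\zeta(k)=\mathbf C_\zeta\xi(k)+\mathbf M_{11}(1)\,y_0(k),\qquad \mu_v(k)=\mathbf C_v\xi(k)+\mathbf M_{21}(1)\,y_0(k).\tag{10}$$

*Necessity.* Suppose that the mean converges. By (5), shifting the initial state by a vector $a$ changes $\mu_\zeta(k)$ by $\mathbf C_\zeta\mathbf A^ka$. Hence $\mathbf C_\zeta\mathbf A^k\to0$, and (V1) gives $\rho(\mathbf A)<1$. As $|y_0(k)|\to\infty$, (9) and (10) force $\mathbf M_{11}(1)=0$.

Suppose that the variance converges, and take $X$ from Lemma 2. Two zero-mean initial states with covariances $X$ and $0$ produce the same $\mu_v$. By (6), their error covariances differ by $\rho(\mathcal L)^k\mathbf C_\zeta X\mathbf C_\zeta^\top$. This tends to zero, so (V2) gives $\rho(\mathcal L)<1$. Lemma 2 then gives $\rho(\mathbf A)<1$, which also implies (V1).

By (9) and (10), we now have $\mu_v(k)/y_0(k)\to w=\mathbf M_{21}(1)$. Iterating (6) and discarding positive semidefinite terms gives, for each $j\ge0$,

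$$P_\zeta(k+j+1)\succeq\mathbf C_\zeta\,\mathcal L^j\big(Q(\mu_v(k))\big)\,\mathbf C_\zeta^\top\succeq0.$$

Divide by $y_0(k)^2$ and let $k\to\infty$. Since $Q$ is quadratic, we get $\mathbf C_\zeta\mathcal L^j(Q(w))\mathbf C_\zeta^\top=0$ for all $j$. Thus $w=0$ by (V3). In view of (4), this proves (8).

*Sufficiency.* Under (7), $\mu_\zeta(k)=\mathbf C_\zeta\xi(k)$ converges by (9). Under (8), $\mu_v(k)=\mathbf C_v\xi(k)$ converges and $\rho(\mathcal L)<1$. Applying (F) to (6) shows that $P_x(k)$, and hence $P_\zeta(k)$, converges. None of these limits depends on the initial state. ∎

**Remark 1.** The visibility conditions exclude no case in which [1, Theorem 4] is true. Indeed, (7) makes (V1) vacuous, and (8) makes (V2) and (V3) vacuous. So if a statistic converges while one of its visibility conditions fails, the platoon is a counterexample to the unqualified statement. If the statistic does not converge, the equivalence already follows from sufficiency. In [1], visibility is used tacitly when convergence of the error statistics is transferred to the state.

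The proof has also produced the stationary values computed in [1, Corollary 5].

**Corollary 1.** Under Assumptions 1 and 2, and under (7) and (8) respectively,

$$\mu_\zeta(k)\to m_0\mathbf M_{11}'(1),\qquad P_\zeta(k)\to m_0^2\,\mathbf C_\zeta\,(I-\mathcal L)^{-1}\big(Q(\mathbf M_{21}'(1))\big)\,\mathbf C_\zeta^\top .$$

In particular, each limit vanishes if the corresponding zero at $z=1$ is at least double.

*Proof.* We have $\mathbf M_{11}'(1)=-\mathbf C_\zeta(I-\mathbf A)^{-2}\mathbf B$, and likewise for $\mathbf M_{21}$. Combine this with (9) and (10), and apply (F) to (6). ∎

The rest of the section supplements Theorem 1 and is not used in its proof.

### 4.1. Realizations without redundancy

Let $\mathcal V_i$ be the largest subspace of $\ker C_{y_i}\cap\ker C_{\zeta_i}$ that is invariant under both $A_i$ and $A_i+B_iC_{v_i}$. Its states affect neither $y_i$ nor $\zeta_i$, whatever the pattern of losses. Call (2) *irredundant* if $\mathcal V_i=\{0\}$ and $B_i$ has full column rank.

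**Proposition 1.** If all vehicles are irredundant and $0<p_i<1$ for all $i$, then (V2) and (V3) hold. A minimal realization with scalar $v_i$ is irredundant. Any realization can be made irredundant without changing the signals $y_i$ and $\zeta_i$.

*Proof.* See Appendix A.3.

Thus, for the minimal realizations of [1] with scalar $v_i$ and $0<p_i<1$, the variance criterion and the MSS criterion hold as stated there. This covers the strategies that zero, hold or extrapolate the measurement, and the one that zeroes the error.

### 4.2. Conditions on individual vehicles

Following [1], define $\alpha_i=A_i+p_iB_iC_{v_i}$, $\delta_i=p_i(1-p_i)(B_iC_{v_i})\otimes(B_iC_{v_i})$ and

$$M_{a_i}(z)=p_iC_{\zeta_i}(zI-\alpha_i)^{-1}B_iD_{v_i}+D_{\zeta_i},\qquad M_{b_i}(z)=p_iC_{v_i}(zI-\alpha_i)^{-1}B_iD_{v_i}+D_{v_i}.$$

**Theorem 2.** Under Assumption 2, with any spatial correlation, (7) and (8) hold together if and only if, for every $i$,

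$$\rho(\alpha_i)<1,\qquad\rho(\alpha_i\otimes\alpha_i+\delta_i)<1,\qquad M_{a_i}(1)=0,\qquad M_{b_i}(1)=0.$$

*Proof.* See Appendix A.4.

These are the conditions that [1, Theorem 7] gives for mutually independent channels.

## 5. Examples

Take one follower with $h_1=1$, plant $1/(z-1)$ and controller $z/(z-1)$. The loss-free closed loop is $1/z$, and the design assumptions of [1] are met. With controller input $\hat e$, and $^+$ denoting the next sample,

$$y^+=y+\nu+\hat e,\qquad \nu^+=\nu+\hat e,\qquad \zeta=y_0-y-\nu.$$

Write $p$ for the arrival rate and $q=1-p$. All the realizations below are minimal in the sense of [1]: they are controllable from $\tilde v$ and observable from $(y,\zeta,v)$.

### 5.1. A channel without losses

Replace lost measurements by zero, so that $\hat e=\theta y_0-y-\nu$ and $v=y_0$. Take $p=1$, which [1] allows. For $k\ge2$,

$$\zeta(k)=y_0(k)-2y_0(k-1)+y_0(k-2)\to0.$$

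The platoon is MSS, although $\mathbf M_{21}\equiv1$. Here (V3) fails.

### 5.2. States that do not affect the errors

Now let $\hat e=\theta\zeta$ and $v=\zeta$. Then $\Phi=\left[\begin{smallmatrix}0&0\\-1&0\end{smallmatrix}\right]$ with probability $p$, and $\Phi=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ otherwise. For $p>0$, direct computation gives $\rho(\mathbf A)=\sqrt q$, $g=(1,0)^\top$ and $\mathbf M_{11}(1)=\mathbf M_{21}(1)=0$. The eigenvalues of $\mathcal L$ are $q+\sigma$, where

$$\sigma(\sigma^3-pq\,\sigma-2pq^2)=0.\tag{11}$$

Take $p=3/4$. A root with $|\sigma|\ge p$ would give $1\le q/p+2q^2/p^2=5/9$. Hence $\rho(\mathcal L)<1$, and the platoon is MSS.

Add a scalar state $s$ and a second channel signal $v_b$ in one of the following ways. None of them changes $\zeta$, so the platoon remains MSS.

| Added dynamics | $v_b$ | Consequence | Condition that fails |
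|---|---|---|---|
| $s^+=5(1-\theta)s$ | $s$ | $\rho(\mathbf A)=5/4$ | (V1) |
| $s^+=3(1-\theta)s$ | $s$ | $\rho(\mathbf A)=3/4$ but $\rho(\mathcal L)\ge9/4$ | (V2) |
| $s^+=\theta(s/2+y_0)$ | $s/2+y_0$ | $\mathbf M_{21}(1)=(0,\,8/5)^\top$ | (V3) |

### 5.3. Dependence on the initial state

Take the two-state vehicle of Section 5.2 with $p=2/3$ and $y_0(k)=m_0k$. By (11), the eigenvalues of $\mathcal L$ are $1$, $1/3$ and $\pm\mathrm i/3$. The deviation $d(k)=x(k)-m_0(k-1,\,1)^\top$ satisfies $d^+=\Phi d$ and $\zeta=\mathbf C_\zeta d$. Its mean tends to zero and its second moment has a limit.

Both error statistics therefore have limits from every initial state, although $\rho(\mathcal L)=1$. So Definition 1 must require a common limit, even for irredundant vehicles.

## 6. Conclusions and future work

Measuring the mean state relative to the leader reduces the MSS analysis of [1] to two linear recursions. This gives sufficiency and the stationary values together. With a nonzero cruise speed and limits independent of the initial state, a convergent statistic implies its stated conditions exactly when the corresponding visibility conditions hold.

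The proof of Theorem 1 uses only the form (3), so it applies to other communication topologies that can be written in that form. It gives no bounds uniform in $N$, which a study of string stability would require.

## Appendix A

### A.1. Proof of Lemma 1

The vector $\Theta(k)$ is independent of $x(k)$. Taking means in (3) gives (5), and subtracting it from (3) leaves

$$\bar x(k+1)=\Phi(k)\bar x(k)+\mathcal B\bar\Theta_d(k)\mu_v(k).$$

Given $\Theta(k)$, the first term has mean zero and the second is constant. The two terms are therefore uncorrelated, which gives (6). Finally, $\bar\zeta=\mathbf C_\zeta\bar x$. ∎

### A.2. Proof of Lemma 2

Let $\Pi_k=\Phi(k-1)\cdots\Phi(0)$ and $r=\rho(\mathcal L)$. By independence, $\mathbf A^k=\mathcal E\{\Pi_k\}$, and $\mathcal L^k$ has matrix $\mathcal E\{\Pi_k\otimes\Pi_k\}$. Hence

$$\max\{\rho(\mathbf A)^{2k},\,r^k\}\le\mathcal E\{\|\Pi_k\|^2\}\le\operatorname{tr}\mathcal L^k(I),$$

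which proves the first claim.

For the second we use the classical resolvent argument. For $t>r$, the matrix $Y_t=\sum_{k\ge0}t^{-k-1}\mathcal L^k(I)\succeq0$ satisfies $tY_t-\mathcal L(Y_t)=I$ and $\operatorname{tr}Y_t\ge1/(t-r)$. Any limit point $X$ of $Y_t/\operatorname{tr}Y_t$ as $t\downarrow r$ is positive semidefinite, has trace one and satisfies $\mathcal L(X)=rX$. ∎

### A.3. Proof of Proposition 1

Let $X\succeq0$ satisfy $\mathbf C_\zeta\mathcal L^k(X)\mathbf C_\zeta^\top=0$ for all $k$. Run (3) with $y_0\equiv0$ from an initial state with second moment $X$. The state then has second moment $\mathcal L^k(X)$, so $\zeta\equiv0$ almost surely. By (1), the vector $y$ of follower positions obeys $y(k+1)=Ry(k)$. Here $R$ is a fixed triangular matrix with diagonal entries $h_i/(1+h_i)$, so $\rho(R)<1$.

We claim that $y(0)=0$ implies $X=0$. Indeed, then $y\equiv0$, so $x_i(k+1)=(A_i+\theta_i(k)B_iC_{v_i})x_i(k)$, and $x_i(k)$ stays in $\ker C_{y_i}\cap\ker C_{\zeta_i}$. Every finite pattern of $\theta_i$ has positive probability and is independent of $x(0)$. Hence $x_i(0)\in\mathcal V_i=\{0\}$ almost surely, as claimed.

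*Condition (V2).* Suppose that $\mathcal L(X)=\lambda X$ with $\lambda\ge1$ and $\mathbf C_\zeta X\mathbf C_\zeta^\top=0$. Then

$$\lambda^k\mathcal E\{|y(0)|^2\}=\mathcal E\{|y(k)|^2\}=\mathcal E\{|R^ky(0)|^2\}\to0.$$

Thus $y(0)=0$, and so $X=0$.

*Condition (V3).* Suppose that $X=Q(w)$ is as in the first paragraph. Take $x(0)=\mathcal B\bar\Theta_d'w$, where $\Theta'$ is an independent copy of $\Theta$. This state is reached from zero in one step of (2), so (1) and $\zeta(0)=0$ give $y(0)=R\cdot0=0$. Hence $Q(w)=0$. Its diagonal blocks are $p_i(1-p_i)B_iw_iw_i^\top B_i^\top$, so $w=0$.

*Scalar channels.* Let (2) be minimal with scalar $v_i$. Then $B_i\neq0$, and $B_iC_{v_i}\mathcal V_i\subseteq\mathcal V_i$. If $C_{v_i}\mathcal V_i\ne\{0\}$, then $B_i\in\mathcal V_i$. Controllability would make $\mathcal V_i$ the whole space, contradicting $C_{y_i}\ne0$. So all three output matrices annihilate the $A_i$-invariant subspace $\mathcal V_i$, and observability gives $\mathcal V_i=\{0\}$.

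*Reduction.* The closed-loop signals $y_i$ and $\zeta_i$ depend on the state only through its class modulo $\mathcal V_i$, so we may pass to the quotient. There, take a rank factorization $B_i'\,[\,C_{v_i}'\;\;D_{v_i}'\,]$ of the map induced by $[\,B_iC_{v_i}\;\;B_iD_{v_i}\,]$. This leaves the closed loop unchanged and makes it irredundant. Identity (1) is preserved, because the range of $B_i'$ lies in the projected range of $B_i$. ∎

### A.4. Proof of Theorem 2

The matrix $\Phi$ is block lower triangular, with diagonal blocks $\Phi_i=A_i+\theta_iB_iC_{v_i}$. Hence $\rho(\mathbf A)=\max_i\rho(\alpha_i)$.

Block $(i,j)$ of $\mathcal L(X)$ involves only the blocks $X_{i'j'}$ with $i'\le i$ and $j'\le j$. So $\mathcal L$ is block triangular, with diagonal maps $\mathcal L_{ij}(Y)=\mathcal E\{\Phi_iY\Phi_j^\top\}$. The matrix of $\mathcal L_{ii}$ is $\alpha_i\otimes\alpha_i+\delta_i$. With $\Pi_{i,k}=\Phi_i(k-1)\cdots\Phi_i(0)$, the Cauchy–Schwarz inequality gives

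$$\rho(\mathcal L_{ij})^{2k}\le\big\|\mathcal E\{\Pi_{j,k}\otimes\Pi_{i,k}\}\big\|^2\le\operatorname{tr}\mathcal L_{ii}^k(I)\,\operatorname{tr}\mathcal L_{jj}^k(I).$$

Therefore $\rho(\mathcal L)<1$ if and only if $\rho(\mathcal L_{ii})<1$ for all $i$.

Finally, let $\rho(\mathbf A)<1$ and consider the equilibrium $g$ of (5) for $y_0\equiv1$. Its outputs are $\zeta=\mathbf M_{11}(1)$ and $v=\mathbf M_{21}(1)$, with blocks $\zeta_i=M_{a_i}(1)y_{i-1}$ and $v_i=M_{b_i}(1)y_{i-1}$. Also $\zeta_i=y_{i-1}-y_i$ by (1). Starting from $y_0=1$, we see that $\mathbf M_{11}(1)=0$ if and only if every $M_{a_i}(1)=0$. In that case all $y_i=1$, and the blocks of $\mathbf M_{21}(1)$ are the $M_{b_i}(1)$. ∎
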